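# Duality for Monotone Convex Functions on $L^0$ by Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

We simplify the proofs of the two main theorems of Kupper and Svindland on monotone convex functions $\psi:L^0\to(-\infty,\infty]$ that are continuous under truncation from below. The first represents $\psi$ by bounded densities when $\psi$ is lower semi-continuous in probability. The second provides a $\sigma$-additive subgradient at points of the domain that satisfy a tail condition, when $\psi$ is finite and continuous from above on $L^\infty$. Both follow from studying the translate $U\mapsto\psi(X+U)$ at the origin, without a change of measure or an auxiliary Banach space.¹

¹ AMS 2020 MS Classifications: 46A16, 46A20, 49N15, 91G70; key words: monotone convex function, duality, subgradient, translation.

## 1 Introduction

An agent who ranks random payoffs by a monotone convex function can often be described in terms of prices instead. The function is then a supremum of penalized linear pricing rules, and a maximizing rule is a marginal price. If payoffs may be unbounded and the agents agree only on the null sets, the natural domain is the space $L^0$ of all random variables. Convex duality is not directly available there, since convergence in probability is in general not a locally convex topology.

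Kupper and Svindland [6] overcame this obstacle in two theorems. Their theorem 2.1 is a dual representation on all of $L^0$, which extends the bipolar theorem of Brannath and Schachermayer [1]. Their theorem 2.9 gives conditions under which an integrable density attains the supremum. Both proofs construct a Banach space adapted to the problem. For the representation this is $L^1(\mathbb Q)$, where $\mathbb Q$ is chosen to make the payoff $X$ integrable, and most of the work is to show that the conjugates over $L^\infty$, $L^1(\mathbb Q)$ and $L^0$ agree. For the subgradient it is an Orlicz-type space $L^\psi$, modelled on Svindland [9]. Its completeness is derived from the Krein–Šmulian and Halmos–Savage theorems, and its dual must then be analyzed.

Spaces of the latter kind also underlie the later work of Owari [8] on order continuous extensions and of Liebrich and Svindland [7] on risk measures. Cheridito, Kupper and Tangpi [2] obtain $\sigma$-additive maximizers directly from the Hahn–Banach and Daniell–Stone theorems, at algebraic interior points and under continuity from above on the underlying vector lattice. In [6], continuity along general decreasing sequences is assumed only on $L^\infty$. We know of no proofs of the two theorems in their full generality that are simpler than those in [6].

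In this paper we keep the spaces $L^1$ and $L^\infty$ fixed and move the function. The translate $U\mapsto\psi(X+U)$ is defined on both, whether or not $X$ is integrable. If $X$ is bounded from above, the representation is just the Fenchel–Moreau formula for this translate at $U=0$, and the general case is an interchange of two suprema. The measure $\mathbb Q$ and the comparison of conjugates disappear. The saving is much larger for the subgradient theorem, where one convexity inequality replaces the whole theory of $L^\psi$. Several assumptions of that theorem, among them sensitivity and lower semi-continuity, turn out to be unnecessary.

Two ingredients are borrowed. The translate by $-X^-$, and in essence the formula of lemma 2.2 below, occur in [6, section 4, step 3]. There they are used on $L^\psi$, after the representation has been established. Our observation is that this formula already yields the representation. Secondly, the passage from continuity from above to $\sigma$-additivity is the standard one, see [4, section 4.2] and [2].

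Section 2 states both theorems, proves the representation, and gives two examples. Section 3 proves the subgradient theorem. No result of [6] is assumed.

## 2 Representation and $\sigma$-additive Subgradients

We fix a probability space $(\Omega,\mathcal F,\mathbb P)$, abbreviate $L^p:=L^p(\Omega,\mathcal F,\mathbb P)$, and denote the positive cone by $L^p_+$. Relations between random variables hold almost surely. As in [6], we set $\infty-\infty:=-\infty$ and $E[X]:=E[X^+]-E[X^-]$ for all $X\in L^0$. For $Z\in L^1_+$, monotone convergence then gives

$$E[ZX]=\sup_{m\in\mathbb N}E[Z(X\wedge m)]\qquad\text{for all }X\in L^0,\tag{2.1}$$

$$E[ZX]=\inf\{E[ZV]\mid V\in L^\infty,\ V\ge X\}\qquad\text{for $X$ bounded from above.}\tag{2.2}$$

In each formula both sides are $-\infty$ if $E[ZX^-]=\infty$. For $\psi:L^0\to(-\infty,\infty]$ we write $\operatorname{dom}\psi:=\{X\mid\psi(X)<\infty\}$ and

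$$\psi^*(Z):=\sup_{Y\in L^\infty}\big(E[ZY]-\psi(Y)\big),\qquad Z\in L^1.$$

Besides measure theory we use two textbook forms of the Hahn–Banach theorem, both of which are also used in [6].

**(A)** *If $f:L^1\to(-\infty,\infty]$ is convex and lower semi-continuous in norm, then*
$$f(0)=\sup_{Z\in L^\infty}\ \inf_{U\in L^1}\big(f(U)-E[ZU]\big).$$
This is the Fenchel–Moreau theorem at the origin [3, chapter I, proposition 3.1].

**(B)** *If $f:L^\infty\to\mathbb R$ is convex and bounded from above on the unit ball, then there is a continuous linear functional $\mu$ on $L^\infty$ with $\mu(U)\le f(U)-f(0)$ for all $U$.* See [3, chapter I, lemma 2.1 and proposition 5.2].

### 2.1 The Representation Result

**Theorem 2.1** ([6, theorem 2.1]). *Assume that $\psi:L^0\to(-\infty,\infty]$ is convex and satisfies*

monotonicity: *$\psi(X)\le\psi(Y)$ whenever $X\le Y$,*

lower semi-continuity (l.s.c.): *$\{\psi\le k\}$ is closed in probability for each $k\in\mathbb R$,*

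monotone continuity: *$\psi(X\vee(-n))\to\psi(X)$ whenever $X\in\operatorname{dom}\psi$ is bounded from above.*

*Then*

$$\psi(X)=\sup_{Z\in L^\infty_+}\big(E[ZX]-\psi^*(Z)\big),\qquad X\in L^0,\tag{2.3}$$

*and*

$$\psi^*(Z)=\sup_{X\in L^0}\big(E[ZX]-\psi(X)\big),\qquad Z\in L^\infty.\tag{2.4}$$

*Each set $\{Z\in L^\infty_+\mid\psi^*(Z)\le k\}$, $k\in\mathbb R$, is convex and $\sigma(L^\infty,L^\infty)$-closed, and $\psi^*>-\infty$ unless $\psi\equiv\infty$.*

The proof rests on the following formula for the conjugate of a translate.

**Lemma 2.2.** *Let $\psi:L^0\to(-\infty,\infty]$ be monotone and monotone continuous, with $\operatorname{dom}\psi\ne\emptyset$. Then $\psi^*>-\infty$, and $\psi^*=\infty$ outside $L^1_+$. If $X$ is bounded from above and $Z\in L^1$, then*

$$\inf_{U\in L^\infty}\big(\psi(X+U)-E[ZU]\big)=E[ZX]-\psi^*(Z).\tag{2.5}$$

*Proof.* For every $W$ bounded from above, the assumptions give

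$$\psi(W)=\inf\{\psi(Y)\mid Y\in L^\infty,\ Y\ge W\}.\tag{2.6}$$

Taking $W=X_0\wedge0$ with $X_0\in\operatorname{dom}\psi$, we find a bounded element in $\operatorname{dom}\psi$, and hence a constant $c\in\operatorname{dom}\psi$. Thus $\psi^*>-\infty$.

Let $Z\ge0$. Apply (2.6) to $W=X+U$ and substitute $U=Y-V$. The constraint $Y\ge X+U$ becomes $V\ge X$, so the left side of (2.5) equals

$$\inf_{V\in L^\infty,\ V\ge X}E[ZV]\ +\ \inf_{Y\in L^\infty}\big(\psi(Y)-E[ZY]\big).$$

By (2.2) this is $E[ZX]-\psi^*(Z)$.

If $\mathbb P(Z<0)>0$, take $U=c-\operatorname{ess\,sup}X-k1_{\{Z<0\}}$. Then $\psi(X+U)\le\psi(c)$, while $E[ZU]\to\infty$ as $k\to\infty$. So the left side of (2.5) is $-\infty$. The case $X=0$ shows that $\psi^*(Z)=\infty$, so the right side is $-\infty$ as well. $\square$

*Proof of theorem 2.1.* If $\psi\equiv\infty$, then $\psi^*\equiv-\infty$ and all claims hold; take $Z=0$ in (2.3). So let $\operatorname{dom}\psi\neq\emptyset$.

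Suppose first that $X$ is bounded from above. Convergence in $L^1$ implies convergence in probability, so $U\mapsto\psi(X+U)$ is convex and l.s.c. on $L^1$. By (A),

$$\psi(X)=\sup_{Z\in L^\infty}\inf_{U\in L^1}\big(\psi(X+U)-E[ZU]\big)\le\sup_{Z\in L^\infty}\inf_{U\in L^\infty}\big(\psi(X+U)-E[ZU]\big)\le\psi(X),$$

where the last step takes $U=0$. By lemma 2.2 this is (2.3).

For arbitrary $X$, monotonicity and l.s.c. give $\psi(X)=\sup_m\psi(X\wedge m)$. Inserting (2.3) for $X\wedge m$, interchanging the suprema and using (2.1), we obtain (2.3) for $X$.

In (2.4), "$\le$" is trivial, and so is "$\ge$" when $\psi^*(Z)=\infty$. If $\psi^*(Z)$ is finite, then $Z\ge0$, and (2.3) gives $E[ZX]-\psi(X)\le\psi^*(Z)$ for all $X$. Finally, $\psi^*>-\infty$ by the lemma, and each level set in the statement is the intersection of the convex, $\sigma(L^\infty,L^\infty)$-closed sets $\{Z\in L^\infty\mid E[ZY]\le k+\psi(Y)\}$, $Y\in L^\infty$. $\square$

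**Remark 2.3.** Lower semi-continuity entered only through two of its consequences:

(i) $U\mapsto\psi(X+U)$ is l.s.c. on $L^1$ whenever $X$ is bounded from above,

(ii) $\psi(X)=\sup_m\psi(X\wedge m)$ for all $X\in L^0$.

Conversely, let $\psi\not\equiv\infty$ be monotone and monotone continuous and satisfy (2.3). Then (ii) follows from (2.1). Also (i) holds, since each function $U\mapsto E[Z(X+U)]-\psi^*(Z)$ is continuous on $L^1$ or identically $-\infty$. Among convex, monotone, monotone continuous functions, (i) and (ii) therefore characterize those with the representation (2.3). $\diamond$

### 2.2 Existence of $\sigma$-additive Subgradients

As in [6], a maximizer is sought among integrable densities. The next theorem is proved in section 3.

**Theorem 2.4.** *Assume that $\psi:L^0\to(-\infty,\infty]$ is convex, monotone and monotone continuous, that $\mathbb R\subset\operatorname{dom}\psi$, and that $\psi$ satisfies*

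bounded continuity: *$\psi(Y_j)\downarrow\psi(Y)$ whenever $Y_j,Y\in L^\infty$ and $Y_j\downarrow Y$ almost surely.*

*Let $X\in\operatorname{dom}\psi$ and $\epsilon>0$ be such that*

$$\lim_{n\to\infty}\psi\big(X+\epsilon X1_{\{X\ge n\}}\big)=\psi(X).\tag{2.7}$$

*Then*

$$\psi(X)=\max_{Z\in L^1_+}\big(E[ZX]-\psi^*(Z)\big).\tag{2.8}$$

**Remark 2.5.** This contains [6, theorem 2.9]. That theorem assumes $\psi((1+\epsilon)X^+)<\infty$, which implies $X\in\operatorname{dom}\psi$ by monotonicity. It also assumes that $\psi$ is l.s.c., that $\psi(0)=0$, and that $\psi$ is sensitive, meaning $\psi(|Y|)>0$ for all $Y\ne0$. $\diamond$

### 2.3 Examples

The following functions are covered by the present arguments, although the constructions of [6] do not apply to them.

**Example 2.6.** (*Failure of the Change of Measure*) Let $\psi(X):=E[X]\vee\frac12E[X^+]$. This function is monotone, and it is convex because $E$ is affine, with values in $[-\infty,\infty)$, on the convex set $\operatorname{dom}\psi=\{X\mid X^+\in L^1\}$. Monotone convergence gives monotone continuity and (ii). The translates in (i) are Lipschitz continuous. Hence (2.3) holds by remark 2.3.

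Now suppose that $X\in L^0$ is unbounded, and let $\mathbb Q$ be the measure used in [6], whose density is proportional to $1/(1+|X|)$. Put $A_n:=\{|X|>n\}$ and $Y_n:=1-1_{A_n}/\mathbb P(A_n)$. Then

$$E\left[\frac{|Y_n-1|}{1+|X|}\right]\le\frac1{1+n},\qquad\text{but}\qquad\psi(Y_n)\le\frac12<1=\psi(1).$$

So $\psi$ is not l.s.c. on $L^1(\mathbb Q)$. $\diamond$

**Example 2.7.** (*Stop-loss Premium*) Let $\psi(X):=E[(X-1)^+]$. By dominated convergence, theorem 2.4 applies at every $X$ with $X^+\in L^1$. A maximizer is $Z=1_{\{X>1\}}$, for which $\psi^*(Z)=E[Z]$. Since $\psi(1)=0$, the sensitivity assumption made in [6] for the study of $L^\psi$ fails. $\diamond$

## 3 Proof of theorem 2.4

Let $Z\in L^1_+$. Formula (2.5) at $X\wedge m$, with $U=0$, gives $E[Z(X\wedge m)]-\psi^*(Z)\le\psi(X\wedge m)\le\psi(X)$. By (2.1), no term on the right of (2.8) exceeds $\psi(X)$. It remains to find one that is at least $\psi(X)$.

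*step 1:* Put

$$X_n:=X+\epsilon X1_{\{X\ge n\}},\qquad\delta_n:=\frac{\psi(X_n)-\psi(X)}{\epsilon},\qquad t:=\frac{\epsilon}{1+\epsilon}.$$

By (2.7), $\delta_n\to0$. We consider only those $n$ for which $\delta_n$ is finite. For $Y,V\in L^\infty$ with $V\ge X1_{\{X<n\}}$ we have

$$X+t(Y-V)\le X-tX1_{\{X<n\}}+tY=(1-t)X_n+tY.$$

Since $1-t=t/\epsilon$, monotonicity and convexity yield

$$\psi\big(X+t(Y-V)\big)-\psi(X)\le t\big(\psi(Y)-\psi(X)+\delta_n\big).\tag{3.1}$$

*step 2:* The right side of (3.1) is finite, as $\psi(Y)\le\psi(\|Y\|_\infty)<\infty$. Taking $V=n$ and varying $Y$, we see that $f(U):=\psi(X+U)$ is finite on $L^\infty$. It is convex, and at most $f(1)$ on the unit ball. By (B) there is a continuous linear functional $\mu$ with

$$\mu(U)\le\psi(X+U)-\psi(X),\qquad U\in L^\infty.$$

The right side is nonpositive for $U\le0$, so $\mu$ is positive. Inserting $U=t(Y-V)$ and using (3.1), we get

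$$\psi(X)-\delta_n\le\mu(V)+\psi(Y)-\mu(Y)\qquad\text{for all }Y,V\in L^\infty\text{ with }V\ge X1_{\{X<n\}}.\tag{3.2}$$

*step 3:* Fix $n$, and let $A_j\downarrow\emptyset$ in $\mathcal F$. For $k>0$, take $V=n$ and $Y=k1_{A_j}$ in (3.2). Bounded continuity gives

$$k\limsup_{j\to\infty}\mu(1_{A_j})\le\mu(n)+\psi(0)-\psi(X)+\delta_n .$$

The right side does not depend on $k$, so $\mu(1_{A_j})\to0$. Hence $A\mapsto\mu(1_A)$ is a finite measure, and it vanishes on $\mathbb P$-null sets. Let $Z\in L^1_+$ be its Radon–Nikodym density. Simple functions are dense in $L^\infty$, so $\mu(U)=E[ZU]$ for all $U\in L^\infty$.

*step 4:* Taking the infimum over $V$ and $Y$ in (3.2), and using (2.2), we obtain

$$\psi(X)-\delta_n\le E[ZX1_{\{X<n\}}]-\psi^*(Z)\le E[ZX]-\psi^*(Z).$$

The density $Z$ does not depend on $n$, so letting $n\to\infty$ completes the proof. $\square$
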